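# Near-Minimax Online Node Labeling in Polylogarithmic Time per Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of binary node labels on a weighted graph. For the cut penalty, the exact minimax learner is known, but it solves two minimum cut problems on the whole graph in every round. Scalable methods replace the cut by a kernel or a spanning tree and give up the minimax guarantee. We show that almost nothing has to be given up. On every weighted undirected graph and every labeling, our algorithm MinimaxONL makes at most $1+\epsilon$ times as many expected mistakes as the minimax learner, even against an adaptive adversary. After nearly linear preprocessing, each round takes $\operatorname{poly}(\epsilon^{-1}\log n)$ time in the worst case. The main tool is a nonlinear local push. Its derivative is a PageRank walk, which reduces the problem to prediction on a path. For nodes in random order, we also attain $1+\epsilon$ times the minimax *regret* with only $O(\epsilon^{-2}\log n)$ minimum cuts in total.

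## 1 Introduction

In online node labeling, the nodes of a known graph are presented one at a time, and a learner guesses each label before seeing it. A platform that predicts whether each arriving user will accept an offer, given a friendship network, is a typical example. Such graphs are large, so a prediction cannot afford a pass over the edges. The labels are also noisy. If the best smooth labeling is wrong on a fifth of the nodes, a guarantee that loses a factor of three is worse than guessing.

Existing methods address one of these two difficulties. The minimax learner of Cover (1965) has the best possible guarantee, but it needs a global optimization in every round. Spanning tree methods (Herbster et al., 2008; Cesa-Bianchi et al., 2013) and kernel relaxations (Rakhlin & Sridharan, 2017) work with a simpler substitute for the graph cut, and their guarantees inherit the error of that substitute.

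Zhou, Sun and Babanezhad (2023) asked for a method whose cost per round does not depend on the whole graph and whose total time is nearly linear. They also asked how to choose the kernel so that the regret is small. Their algorithm FastONL approximates kernel columns by local push. However, the relaxation bound can be polynomially larger than the minimax regret for *every* kernel (Remark 5.3). This leaves the question of whether local computation can reach the performance of the minimax learner itself. We prove that it can, within any factor $1+\epsilon$.

**Our contributions.**

- For every weighted undirected graph, MinimaxONL is $(1+\epsilon)$-competitive with the minimax learner and takes $\operatorname{poly}(\epsilon^{-1}\log n)$ worst-case time per round (Theorem 5.1). To our knowledge, this guarantee was previously available only through a global cut computation in every round.
- One learner of the same speed matches, within $1+\epsilon$ and a lower-order term, every guarantee of the form "loss of $f$ plus a concave function of the cut of $f$" that any learner achieves on the given graph (Corollary 5.2).
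- Suppose the nodes arrive in random order, or the learner picks them as in the protocol of Zhou et al. Then the factor $1+\epsilon$ can be confined to the regret term, in almost linear total time (Theorem 5.5). The oracle version of this result holds for every binary hypothesis class.

Proofs are in the appendices.

## 2 Related Work

**Online node labeling.** Herbster et al. (2005) used the Laplacian pseudoinverse as a kernel. Herbster et al. (2008) flattened the graph into a path by depth-first search. Cesa-Bianchi et al. (2013) used random spanning trees, and their bound is optimal up to logarithmic factors in terms of the expected cut of such a tree. Fakcharoenphol and Kijsirikul (2008) related mistakes to routing, and John et al. (2026) used hierarchical cut decompositions for label selection. These works do not approximate the minimax learner for noisy labels.

**Minimax prediction.** Rakhlin and Sridharan (2016) applied Cover's theorem to node classification. They noted that the price of the ellipsoid relaxation was unknown. Their semidefinite relaxations (2015) control this price by an integrality gap but solve global programs in each round. Cesa-Bianchi and Shamir (2011) implemented the minimax learner by *random playout*, with two optimization calls per round (see also Rakhlin et al., 2012). They observed that one playout can be reused against a fixed sequence, and suggested that this might make recomputation cheaper. We build on that suggestion.

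**Local push and cut approximation.** Local push for PageRank is due to Andersen et al. (2006). Nonlinear diffusions have been used for local clustering (Wang et al., 2017; Chen et al., 2021). Ours is a smoothed form of total variation denoising, whose level sets solve minimum cut problems (Chambolle, 2005). We also use tree cut sparsifiers (Räcke, 2002) and edge sampling (Karger, 1999). Our greedy push schedule follows the cup game of Dietz and Sleator (1987).

## 3 Preliminaries

### 3.1 Notations and problem formulation

**Notations.** Let $G=(V,E,w)$ be a simple undirected graph with $n$ nodes, $m$ edges and nonnegative weights. For $S\subseteq V$, $\operatorname{cut}(S)$ is the weight of the edges leaving $S$, and $z(S)=\sum_{v\in S}z_v$. For $f\in\{\pm1\}^V$, put $\operatorname{cut}(f)=\operatorname{cut}(\{v:f_v=1\})$. Hamming distance is $d_H$, and $\sigma$ denotes a uniformly random vector in $\{\pm1\}^V$. The vector $z^{v\to u}$ is $z$ with coordinate $v$ set to $u$. Arithmetic operations, exponentials and uniform random draws have unit cost.

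**Problem formulation.** In round $t=1,\dots,T$, with $T\le n$, the adversary chooses a new node $v_t$ and a label $y_t\in\{\pm1\}$. Both may depend on earlier rounds. The learner sees $v_t$, predicts, and then sees $y_t$. Let $\operatorname{Err}$ be its number of mistakes, and let $L(f)=|\{t:f_{v_t}\ne y_t\}|$. We seek guarantees
$$\mathbb E\operatorname{Err}\le L(f)+P(f)+C\qquad\text{for all }f,\tag{1}$$
where $P:\{\pm1\}^V\to[0,\infty]$ is a penalty that is finite somewhere. Our main case is $P=\operatorname{cut}$. A smoothing parameter can be absorbed into the weights, and Corollary 5.2 tunes it.

### 3.2 The minimax learner

Define
$$\Phi_P(z)=\max_{f\in\{\pm1\}^V}\{\langle z,f\rangle-2P(f)\},\qquad \mathcal R(P)=\tfrac12\,\mathbb E\,\Phi_P(\sigma).$$
For $P=\operatorname{cut}$ we write $\Phi$ and $\mathcal R$. In this case
$$\mathcal R=\mathbb E\max_S\{\sigma(S)-\operatorname{cut}(S)\}\ge\sqrt{n/8},$$
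by Khintchine's inequality applied to the constant labelings. Put
$$\Lambda(f)=\operatorname{cut}(f)+\mathcal R,\qquad \mathrm{OPT}=\min_f\{L(f)+\Lambda(f)\}.$$

**Lemma 3.1** (Cover, 1965; Cesa-Bianchi & Shamir, 2011). *If (1) holds at $T=n$ for every labeling, then $C\ge\mathcal R(P)$, even if the learner chooses the order. For $P=\operatorname{cut}$, a learner that computes two minimum cuts per round has $\mathbb E\operatorname{Err}\le\mathbb E\,\mathrm{OPT}$, with equality at $T=n$.*

Every learner makes $n/2$ mistakes on average over all labelings. Hence no learner can improve on $\mathrm{OPT}$ for one labeling without doing worse on another.

The minimax learner fills the unseen labels with random signs and predicts with the discrete derivative of $\Phi$ at $v_t$. This derivative can depend on distant nodes, and an approximation of the *value* of $\Phi$ says little about it. We therefore construct other potentials whose derivatives can be sampled locally.

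## 4 Local Approximation of the Minimax Potential

In this section, $\epsilon$ is below a small absolute constant, $n\ge\epsilon^{-4}$, and the weights are multiples of $n^{-3}$ in $[0,n]$. Appendix C removes these assumptions. Let $\beta=O(\log^4n)$, with $\beta\ge1$, be the quality of the tree cut sparsifier stated in Appendix A. Set
$$B=\lceil(\beta\epsilon^{-2}\ln n)^2\rceil,\quad \theta=\frac{\epsilon^2}{\beta B\ln n},\quad \Delta=\frac{3B^2}{\theta},\quad \alpha=\frac{\epsilon}{\beta B},\quad J=\Big\lceil\frac{4\Delta\ln n}{\alpha}\Big\rceil,$$
$$\gamma=\frac{\alpha}{4J},\quad D=1+\frac\Delta\gamma,\quad \delta=\frac{\epsilon^2\gamma^2}{12D\Delta},\quad \tau=\frac{\delta}{1+\ln n}.$$
These parameters and their inverses are all at most $\operatorname{poly}(\epsilon^{-1}\log n)$.

### 4.1 Reduction to small degrees

We first find a set $Z$ of nodes whose labels are cheap to describe. Local computation will stop whenever it reaches $Z$. Given a linear order on $V$, let $\operatorname{sw}(b)$ count the sign changes of a labeling $b$ along it.

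**Theorem 4.1** (Preprocessing). *In $(m+n)\operatorname{polylog}n$ time we can compute a linear order on $V$, a set $Z\subseteq V$ and new edge weights $c\ge0$ such that the following hold with probability $1-O(1/n)$.*

*(a) Each node outside $Z$ has at most $\Delta$ edges of positive $c$-weight, and their total $c$-weight is at most $\Delta$.*

*(b) For every labeling $f$ there is a labeling $b$, equal to $f$ on $Z$, with*
$$\operatorname{sw}(b)\le 20\beta\Lambda(f)/\sqrt B,\qquad d_H(f,b)\le8\beta B\Lambda(f).$$

*(c) For every $f$, $\operatorname{cut}_c(f)\le\operatorname{cut}(f)+O(\epsilon)\Lambda(f)$.*

*(d) The function $\Gamma(z)=\max_{S\subseteq V\setminus Z}\{z(S)-\operatorname{cut}_c(S)\}$ satisfies $\mathbb E\,\Gamma(\sigma)\le(1+O(\epsilon))\mathcal R$.*

The labeling $b$ has so few sign changes that learning it is almost free. It may, however, differ from $f$ on many more than $\Lambda(f)$ nodes. The next construction lowers the price of each such disagreement to $O(\alpha)$.

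### 4.2 A nonlinear diffusion and its PageRank derivative

Let $\chi$ be the odd function with $\chi'(s)=\min\{1,(3/2-|s|)_+\}$. Thus $\chi(s)=s$ for $|s|\le1/2$, $\chi(s)=1$ for $s\ge3/2$, and $\chi'$ is $1$-Lipschitz. Define the flow out of $v$ by
$$\operatorname{out}_v(x)=\sum_uc_{uv}\,\chi\Big(\frac{x_v-x_u}{\gamma}\Big).$$
For $z\in\mathbb R^V$, let $x=x(z)$ solve
$$x_v=0\quad(v\in Z),\qquad x_v+\operatorname{out}_v(x)=z_v\quad(v\notin Z).\tag{2}$$
These are the optimality conditions of a strongly convex $C^2$ function. Hence $x(z)$ is unique, odd and continuously differentiable. With a linear $\chi$, (2) would be a regularized Laplacian system of the kind used by FastONL. Here each edge saturates at its weight.

The mass retained at $v$ is $X_v=z_v-\operatorname{out}_v(x)$, which equals $x_v$ outside $Z$. We split off a *leak*,
$$\ell_v=X_v\quad(v\in Z),\qquad \ell_v=2\alpha\,\chi(x_v/2\alpha)\quad(v\notin Z),$$
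and define, for each $b\in\{\pm1\}^V$,
$$\rho(z)=\|X-\ell\|_1,\qquad \Psi_b(z)=\rho(z)+\langle\ell,b\rangle.$$

The procedure **Walk**$(x,v)$ starts at $v$ and uses the conductances
$$a_{uu'}=\frac{c_{uu'}}\gamma\,\chi'\Big(\frac{x_u-x_{u'}}\gamma\Big),\qquad a_u=\sum_{u'}a_{uu'}.$$
At $u\in Z$ it stops. At $u\notin Z$ it stops with probability $1/(1+a_u)$ and moves to $u'$ with probability $a_{uu'}/(1+a_u)$. At its final node $u$, it returns $\omega=u$ with probability $\chi'(x_u/2\alpha)$, and otherwise returns the sign of $x_u$. We write $b(\omega)=b_\omega$ if $\omega$ is a node and $b(\omega)=\omega$ if it is a sign.

**Theorem 4.2** (Local potentials). *Suppose the conclusions of Theorem 4.1 hold.*

*(a) If $f=b$ on $Z$, then $\Psi_b(z)\ge\langle z,f\rangle-2\operatorname{cut}_c(f)-4\alpha\,d_H(f,b)$.*

*(b) $\Psi_b(z)+\Psi_b(-z)=2\rho(z)$, and $\mathbb E\rho(\sigma)\le2(1+O(\epsilon))\mathcal R$.*

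*(c) $\partial\Psi_b(z)/\partial z_v=\mathbb E\,b(\omega)$, where $\omega=\operatorname{Walk}(x(z),v)$.*

Parts (a) and (b) say that the right $\Psi_b$ is almost as good a potential as $\Phi$. In (c), the law of $\omega$ does not depend on $b$. One walk therefore samples the derivatives of all $2^n$ potentials at once.

### 4.3 Local push with worst-case update time

We maintain a vector $\hat x$ that vanishes on $Z$. The residuals $r_v=z_v-\hat x_v-\operatorname{out}_v(\hat x)$, for $v\notin Z$, are kept in a heap ordered by absolute value. Initially $z=\hat x=0$.

> **Algorithm 1: FlowPush$(v,u)$**
>
> Move $z_v$ to $u\in[-1,1]$ in increments of size at most $\tau/(8D^2)$. After each increment:
>
> 1. Find a node $v'$ with the largest $|r_{v'}|$.
> 2. If $|r_{v'}|>\tau$, add $\operatorname{sign}(r_{v'})\,\tau/(4D^2)$ to $\hat x_{v'}$. Update the residuals of $v'$ and its neighbors.

From now on, a walk on $\hat x$ that has not stopped after $\lceil D\ln(4/\epsilon^2)\rceil$ steps returns $+1$.

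**Theorem 4.3** (Local maintenance). *FlowPush and Walk$(\hat x,v)$ each take $\operatorname{poly}(\epsilon^{-1}\log n)$ worst-case time. After any sequence of updates, $\|\hat x-x(z)\|_\infty\le\delta$. Moreover, $\omega=\operatorname{Walk}(\hat x,v)$ satisfies*
$$\big|\mathbb E\,b(\omega)-\partial\Psi_b(z)/\partial z_v\big|\le\epsilon^2\qquad\text{for every }b.$$

## 5 Near-Minimax Online Node Labeling

### 5.1 Adversarial order: MinimaxONL

We learn $b$ by exponential weights. The prior $\pi$ runs along the order of Theorem 4.1. Its first sign is uniform, and each later sign switches with probability $1/n$. Thus
$$K(b):=\ln(1/\pi(b))\le2+\operatorname{sw}(b)\ln n.\tag{3}$$

> **Algorithm 2: MinimaxONL$(G,\epsilon)$**
>
> Apply Theorem 4.1. Let $N=\lceil4\epsilon^{-4}\ln(2n)\rceil$. Draw independent sign vectors $\sigma^1,\dots,\sigma^N$ and put $\sigma^{N+i}=-\sigma^i$. Build $2N$ copies of the push structure, with $z^i=\sigma^i$. Set $W=\pi$. In round $t$:
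>
> 1. In each copy $i$, move $z^i_{v_t}$ to a fresh uniform point of $[-1,1]$. Then draw $\omega_t^i=\operatorname{Walk}(\hat x^i,v_t)$.
> 2. Compute $p_t=\frac1{2N}\sum_i\mathbb E_{b\sim W}\,b(\omega_t^i)$. Predict a random sign whose mean is $p_t/(1-\epsilon)$, clipped to $[-1,1]$.
> 3. If $y_tp_t\ge1-\epsilon$, move each $z^i_{v_t}$ back to $\sigma^i_{v_t}$.
> 4. Otherwise move each $z^i_{v_t}$ to $y_t$. Multiply $W(b)$ by $e^{-\epsilon l_t(b)}$ and normalize, where $l_t(b)$ is the fraction of copies with $b(\omega^i_t)\ne y_t$.

Step 3 discards rounds in which the learner was confident and correct. As a result, the error of Theorem 4.3 accumulates in proportion to the mistakes and not to $T$.

**Theorem 5.1** (Main theorem). *For every weighted undirected graph and every $\epsilon\in(0,1)$, there is a randomized learner with*
$$\mathbb E\operatorname{Err}\le(1+\epsilon)\,\mathbb E\Big[\min_f\{L(f)+\operatorname{cut}(f)\}+\mathcal R\Big]$$
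*for every $T\le n$ and every adaptive adversary. Its preprocessing takes $(m+n)\operatorname{poly}(\epsilon^{-1}\log n)$ time. Each round takes $\operatorname{poly}(\epsilon^{-1}\log n)$ time in the worst case. The polynomials do not depend on the degrees or the weights.*

**Corollary 5.2** (All concave guarantees at once). *Let the edge weights lie in $[1,n^{O(1)}]$. One learner with the above running times has the following property. Let $g:[0,\infty)\to\mathbb R$ be concave and nondecreasing. Suppose some learner, of any running time, achieves $\mathbb E\operatorname{Err}\le L(f)+g(\operatorname{cut}(f))$ on $G$ at $T=n$, for all labelings and all $f$. Then, for every fixed labeling, every order and every $f$, ours achieves*
$$\mathbb E\operatorname{Err}\le(1+\epsilon)\big(L(f)+g(\operatorname{cut}(f))\big)+O\big(\epsilon^{-1}\log(2+\epsilon^{-1}\log n)\big).$$

**Remark 5.3** (Kernels). The relaxation behind FastONL gives a regret bound of order $\sqrt{\operatorname{tr}M}$, where the ellipsoid $\{f:f^\top M^{-1}f\le1\}$ must contain all labelings of cut at most $\lambda$. Take an unweighted graph of constant degree $d$ with $\operatorname{cut}(S)\ge\min\{|S|,n-|S|\}$, and let $s=\lfloor\lambda/d\rfloor\le n$.

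The ellipsoid contains half the difference of any two such labelings, so it contains every $s$-sparse sign vector. Averaging over these vectors gives $\operatorname{tr}M^{-1}\le n/s$, and hence $\operatorname{tr}M\ge ns$. On the other hand, $\mathcal R=\mathbb E\,\sigma(V)_+\le\sqrt n/2$. For $\lambda=\sqrt n$, every such kernel bound is $\Omega(n^{3/4})$, while $\lambda+\mathcal R\le\frac32\sqrt n$.

**Remark 5.4** (More labels). For $k$ labels, run $k$ one-versus-rest learners with weights $w/2$ and predict a class that receives $+1$, if there is one. Every mistake implies a binary mistake. Summing Theorem 5.1 over the classes gives $(1+\epsilon)(2L(f)+\operatorname{cut}(f)+k\mathcal R(\operatorname{cut}/2))$. We do not claim that this bound is optimal.

### 5.2 Random order: BatchONL

In Theorem 5.1, the factor $1+\epsilon$ also multiplies $L(f)$. We can avoid this when the labeling is fixed in advance and the order is uniformly random. A learner that picks the nodes can arrange such an order itself.

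Let $P$ be any penalty. Set $\nu=1+\lceil2/\epsilon\rceil$, $p=1-1/\nu$, and
$$\kappa(s)=\nu\big(\min\{e^{1/\nu},1/s\}-1\big),\qquad a(s)=\frac1{ps}\int_0^s\kappa(u)\,du.$$

> **Algorithm 3: BatchONL$(P,\epsilon)$**
>
> 1. Draw $n$ uniform numbers in $[0,1]$. The $t$-th smallest is the time stamp of $v_t$.
> 2. Independently give each node $v$ a uniform fold in $\{1,\dots,\nu\}$, a uniform $\xi_v\in[-1,1]$ and a random sign $\sigma_v$.
> 3. Draw a uniform $U\in[0,1]$. The checkpoints are the numbers $e^{-(j+U)/\nu}\ge1/n$, for $j=0,1,\dots$.
> 4. At checkpoint $s$, form a vector $\zeta^i$ for each fold $i$. It equals $\xi$ on fold $i$, the true label on the other nodes with stamp at most $s$, and $\sigma$ elsewhere. Compute a maximizer $f^i$ in $\Phi_{(1+\epsilon)P}(a(s)\zeta^i)$.
> 5. Predict $f^i_v$ for a node $v$ of fold $i$, using the latest checkpoint. Before the first checkpoint, predict at random.

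**Theorem 5.5** (Near-minimax regret). *For every penalty $P$ and every fixed labeling presented in uniformly random order, BatchONL makes $O(\epsilon^{-2}\log n)$ optimization calls. At $T=n$ it satisfies*
$$\mathbb E\operatorname{Err}\le L(f)+(1+\epsilon)\big(P(f)+\mathcal R(P)\big)+2\qquad\text{for all }f.$$
*For $P=\operatorname{cut}$, its total time is $(m+n)^{1+o(1)}\epsilon^{-2}$.*

If $P$ is zero on a class $\mathcal F$ and infinite elsewhere, then $\mathcal R(P)$ is the minimax regret against $\mathcal F$. Theorem 5.5 attains it within $1+\epsilon$ and an additive constant, using logarithmically many weighted empirical risk minimizations. Random playout uses $2n$ minimizations.

## 6 Conclusion

For binary labels, polylogarithmic work per round suffices to come within $1+\epsilon$ of the minimax learner on every weighted undirected graph. The polynomial in Theorem 5.1 has high degree, and we make no claim that these parameter settings are practical. Two questions remain open. The first is whether the regret guarantee of Theorem 5.5 is attainable in almost linear time under adversarial order. The second is whether Theorem 5.1 extends to three or more labels.

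## References

- Agassy, D., Dorfman, D., Kaplan, H. Improved tree sparsifiers in near-linear time. arXiv:2511.06574, 2025.
- Andersen, R., Chung, F., Lang, K. Local graph partitioning using PageRank vectors. FOCS, 2006.
- Cesa-Bianchi, N., Gentile, C., Vitale, F., Zappella, G. Random spanning trees and the prediction of weighted graphs. JMLR, 2013.
- Cesa-Bianchi, N., Shamir, O. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.
- Chambolle, A. Total variation minimization and a class of binary MRF models. EMMCVPR, 2005.
- Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
- Chen, L., Peng, R., Wang, D. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.
- Cover, T. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
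- Dietz, P., Sleator, D. Two algorithms for maintaining order in a list. STOC, 1987.
- Fakcharoenphol, J., Kijsirikul, B. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.
- Freund, Y., Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- Herbster, M., Lever, G., Pontil, M. Online prediction on large diameter graphs. NIPS, 2008.
- Herbster, M., Pontil, M., Wainer, L. Online learning over graphs. ICML, 2005.
- John, J., Meierhans, S., Probst Gutenberg, M. An approximation algorithm for graph label selection. arXiv:2605.18623, 2026.
- Karger, D. Random sampling in cut, flow, and network design problems. Mathematics of Operations Research, 1999.
- Peng, R. Approximate undirected maximum flows in $O(m\operatorname{polylog}(n))$ time. SODA, 2016.
- Räcke, H. Minimizing congestion in general networks. FOCS, 2002.
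- Räcke, H., Shah, C., Täubig, H. Computing cut-based hierarchical decompositions in almost linear time. SODA, 2014.
- Rakhlin, A., Shamir, O., Sridharan, K. Relax and randomize: From value to algorithms. NIPS, 2012.
- Rakhlin, A., Sridharan, K. Hierarchies of relaxations for online prediction problems with evolving constraints. arXiv:1503.01212, 2015.
- Rakhlin, A., Sridharan, K. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.
- Rakhlin, A., Sridharan, K. Efficient online multiclass prediction on graphs via surrogate losses. AISTATS, 2017.
- Wang, D., Fountoulakis, K., Henzinger, M., Mahoney, M., Rao, S. Capacity releasing diffusion for speed and locality. arXiv:1706.05826, 2017.
- Zhou, B., Sun, Y., Babanezhad, R. Fast online node labeling for very large graphs. ICML, 2023. arXiv:2305.16257.

## A Preprocessing: The Proof of Theorem 4.1

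We use the following result of Räcke, Shah and Täubig (2014), with the running time of Peng (2016). Agassy et al. (2025) give a smaller $\beta$.

**Tree cut sparsifier.** *For polynomially bounded integer weights, one can compute in $(m+n)\operatorname{polylog}n$ time a rooted tree $\mathcal T$ with leaf set $V$. The capacity of a tree edge is the cut, in $G$, of the set of leaves below it. With probability $1-O(1/n)$, every $f\in\{\pm1\}^V$ extends to a labeling of $\mathcal T$ whose bichromatic edges have total capacity at most $\beta\operatorname{cut}(f)$, where $\beta=O(\log^4n)$.*

The statement applies to our weights by scaling. For a disconnected graph, join the trees of its components at a new root. We order $V$ by depth-first search of $\mathcal T$. The search crosses each tree edge twice, so $\operatorname{sw}(b)$ is at most twice the number of bichromatic edges in any extension of $b$.

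### A.1 Cells and part (b)

**Lemma A.1.** *Let $r\ge1$, and let $\mathcal H$ be a set of tree edges, each of capacity at most $\sqrt r/8$. Suppose that the component of $\mathcal T-\mathcal H$ directly below each of them contains at least $r$ nodes of $V$. Then $|\mathcal H|\le5\mathcal R/\sqrt r$.*

*Proof.* Let $f$ label each component by the sign of the sum of $\sigma$ over its nodes in $V$. Khintchine's inequality gives $\mathbb E\langle\sigma,f\rangle\ge|\mathcal H|\sqrt{r/2}$. Every graph edge between two components is counted in the capacity of some edge of $\mathcal H$, so $\operatorname{cut}(f)\le|\mathcal H|\sqrt r/8$. Hence $2\mathcal R\ge(2^{-1/2}-1/4)|\mathcal H|\sqrt r$. ∎

Contract all tree edges of capacity greater than $\sqrt B/8$, and call the resulting nodes *blocks*. Process the blocks from the bottom up. The load of a block is its number of nodes of $V$ plus the loads of its unmarked children. Mark the block if its load is at least $B$.

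By Lemma A.1, applied to their parent edges, at most $5\mathcal R/\sqrt B$ non-root blocks are marked. *Select* the marked blocks, their pairwise lowest common ancestors and the root block. The selected set is closed under lowest common ancestors and has at most $10\mathcal R/\sqrt B$ non-root blocks. Let $Z$ consist of the nodes of $V$ in selected blocks.

Deleting the selected blocks leaves connected *pieces*. The nodes of $V$ in a piece form a *cell*. Every cell $A$ satisfies
$$|A|<B,\qquad \operatorname{cut}(A)\le\sqrt B/4.\tag{4}$$
For the first bound, the load of the unmarked top block counts all of $A$. For the second, a piece has one boundary edge going up and at most one going down. Indeed, two downward edges would lead to selected blocks whose lowest common ancestor lies in the piece.

Fix $f$, and let $F$ be its extension from the sparsifier theorem. Keep $F$ on the selected blocks. Relabel each piece with the value of $F$ at the tree node just above it, and let $b$ be the resulting labeling of $V$. Then $b=f$ on $Z$.

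A bichromatic edge of the new labeling either lies inside a selected block or is the parent edge of one. There are at most $8\beta\operatorname{cut}(f)/\sqrt B$ edges of the first kind and $10\mathcal R/\sqrt B$ of the second. This proves the bound on $\operatorname{sw}(b)$.

In each cell where $b\ne f$, choose a node of disagreement. Then choose an $F$-bichromatic edge on the path from that node to the tree node just above its piece. These paths are edge-disjoint. At most $8\beta\operatorname{cut}(f)$ chosen edges have capacity above $1/8$. The others number at most $5\mathcal R$, by Lemma A.1 with $r=1$. Together with (4), this gives $d_H(f,b)\le8\beta B\Lambda(f)$ and proves (b).

### A.2 Sampling, capping and parts (a), (c), (d)

By (b), $\operatorname{sw}(f)\le\operatorname{sw}(b)+2d_H(f,b)\le36\beta B\Lambda(f)$. So (3) gives
$$K(f)+\ln n=O(\beta B\ln n)\,\Lambda(f).\tag{5}$$

Independently replace each weight $w_e<\theta$ by $\theta$ with probability $w_e/\theta$, and by $0$ otherwise. Let $Y_f$ be the new cut of $f$. Since $e^{\pm\epsilon}-1\mp\epsilon\le\epsilon^2$,
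$$\mathbb E\exp\big(\pm\tfrac\epsilon\theta(Y_f-\operatorname{cut}(f))\big)\le\exp\big(\epsilon^2\operatorname{cut}(f)/\theta\big).$$
By Markov's inequality, the bound
$$|Y_f-\operatorname{cut}(f)|\le\epsilon\operatorname{cut}(f)+\tfrac\theta\epsilon\big(K(f)+\ln n\big)\tag{6}$$
fails with probability at most $2\pi(f)/n$. It therefore holds for all $f$ with probability at least $1-2/n$. By (5), its right side is at most $C\epsilon\Lambda(f)$ for an absolute constant $C$.

Divide the sampled weights by $1-C\epsilon\ge1/2$, and call the result $c'$. Then
$$\operatorname{cut}(f)-O(\epsilon)\mathcal R\le\operatorname{cut}_{c'}(f)\le\operatorname{cut}(f)+O(\epsilon)\Lambda(f).\tag{7}$$
The labeling that is positive exactly on a cell $A$ has at most $2B$ sign changes. So (3), (4) and (6) give $\operatorname{cut}_{c'}(A)\le(1+\epsilon)\sqrt B/2+O(\epsilon)\le B$.

Finally put $c=\min\{c',2B\}$. Part (c) follows from (7). A node in a cell has weighted degree at most $2B^2+B\le3B^2$, and every positive weight is at least $\theta$. This proves (a).

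For (d), suppose $S\subseteq V\setminus Z$ cuts an edge with $c'_e>2B$. Both ends of this edge lie in one cell $A$, because the total weight leaving any cell is at most $B$. Replace $S$ by $S\setminus A$. This lowers $\sigma(S)$ by at most $B$, adds at most $B$ to the cut on edges leaving $A$, and removes at least $2B$ from the cut inside $A$. The objective does not decrease.

Repeating this step, we find a maximizer in $\Gamma(\sigma)$ that cuts no capped edge. The left side of (7) now gives
$$\Gamma(\sigma)\le\max_S\{\sigma(S)-\operatorname{cut}(S)\}+O(\epsilon)\mathcal R.$$
Taking expectations proves (d). ∎

## B The Diffusion and Its Maintenance

### B.1 The proof of Theorem 4.2

**(a)** The flow on each edge is antisymmetric and bounded by its weight. Hence $\langle z,f\rangle\le\langle X,f\rangle+2\operatorname{cut}_c(f)$. Next, $\langle X,f\rangle\le\rho(z)+\langle\ell,f\rangle$. Finally, $f=b$ on $Z$ and $|\ell_v|\le2\alpha$ outside $Z$, so $\langle\ell,f-b\rangle\le4\alpha\,d_H(f,b)$.

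**(b)** The identity holds because $\ell$ is odd in $z$ and $\rho$ is even. Since $\rho(z)\le\sum_v(|x_v|-\alpha)_+$, Theorem 4.1(d) and symmetry reduce the expectation bound to
$$\sum_v(x_v-\alpha)_+\le\Gamma(z).\tag{8}$$

Let $S_j=\{v:x_v>\alpha/2+2j\gamma\}$ for $0\le j\le J$. These sets avoid $Z$, and their thresholds lie in $[\alpha/2,\alpha]$. Some $j<J$ satisfies
$$|S_j\setminus S_{j+1}|\le\frac\alpha{2\Delta}|S_j|.$$
Otherwise $S_{J-1}$ would be nonempty and have size at most $ne^{-(J-1)\alpha/(2\Delta)}<1$.

Sum (2) over this $S_j$. Internal flows cancel. Every edge leaving $S_j$ carries nonnegative flow, and it is saturated if its inner endpoint lies in $S_{j+1}$. Therefore
$$z(S_j)-\operatorname{cut}_c(S_j)\ge x(S_j)-\Delta|S_j\setminus S_{j+1}|\ge\sum_{v\in S_j}(x_v-\alpha/2)\ge\sum_v(x_v-\alpha)_+.$$
This proves (8).

**(c)** If $v\in Z$, both sides equal $b_v$. Otherwise let a dot denote $\partial/\partial z_v$. Differentiating (2) gives, for $u\notin Z$,
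$$(1+a_u)\dot x_u=\mathbf 1[u=v]+\sum_{u'\notin Z}a_{u'u}\dot x_{u'}.$$
This system has a unique solution. It shows that $(1+a_u)\dot x_u$ is the expected number of visits of the walk to $u$. So $\dot X_u=\dot x_u$ is the probability of stopping at $u$. For $u\in Z$ we have $\dot X_u=\sum_{u'\notin Z}a_{u'u}\dot x_{u'}$, which is again the probability of stopping at $u$. The chain rule gives
$$\dot\Psi_b=\sum_u\dot X_u\Big[\big(1-\chi'(x_u/2\alpha)\big)\operatorname{sign}(x_u)+\chi'(x_u/2\alpha)\,b_u\Big]=\mathbb E\,b(\omega).$$
On $Z$ we have used $\chi'(0)=1$. ∎

### B.2 The proof of Theorem 4.3

**Time.** A call to FlowPush makes $O(D^2/\tau)$ increments, each costing $O(\Delta\log n)$. A walk step costs $O(\Delta)$. Neither procedure scans the neighbors of a node of $Z$.

**Residuals.** We show that $\Theta=\sum_{v\notin Z}e^{|r_v|/\tau}$ is at most $en$ after each increment and the push that follows it. This holds initially. Let $\bar r$ be the largest absolute residual just after an increment. If $\bar r\le\tau$, the claim is immediate. Otherwise, by convexity, the increment raised $\Theta$ by at most $e^{\bar r/\tau}/(8D^2)$.

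By symmetry, assume the pushed node has residual $+\bar r$. Raising its value by $h=\tau/(4D^2)$ raises its outflow by some $F\in[0,(D-1)h]$. Its residual drops by $h+F\le Dh<\tau$ and so stays positive. The other residuals change by at most $F$ in total, and none exceeded $\bar r$ in absolute value.

The function $e^s-1$ is superadditive on $[0,\infty)$, and $e^s\le1+s+s^2$ for $|s|\le1$. So the push changes $\Theta$ by at most
$$e^{\bar r/\tau}\big(e^{-(h+F)/\tau}+e^{F/\tau}-2\big)\le e^{\bar r/\tau}\Big(-\frac h\tau+\frac{2D^2h^2}{\tau^2}\Big)=-\frac{e^{\bar r/\tau}}{8D^2}.$$
This restores the invariant. Hence $\|r\|_\infty\le\tau(1+\ln n)=\delta$.

**Entrywise accuracy.** Suppose $\hat x-x$ has a positive maximum at $v$. Then $v\notin Z$, and monotonicity of $\chi$ gives $\operatorname{out}_v(\hat x)\ge\operatorname{out}_v(x)$. Thus $\hat x_v-x_v\le-r_v\le\delta$. A negative minimum is treated in the same way.

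**The walk.** At any node outside $Z$, the conductances for $x$ and $\hat x$ differ by at most $2\Delta\delta/\gamma^2$ in total. Both normalizers are at least $1$, so the same bound holds for the total variation distance of one step. The exact walk makes at most $D$ visits outside $Z$ in expectation. The two untruncated walks can therefore be coupled to agree except with probability $2D\Delta\delta/\gamma^2=\epsilon^2/6$.

The three probabilities in the final choice are $(2\alpha)^{-1}$-Lipschitz in $x_u$. This adds at most $\delta/\alpha\le\epsilon^2/12$. Truncation adds at most $\epsilon^2/4$. The two outputs are thus within total variation distance $\epsilon^2/2$, which proves the claim. ∎

## C Mistake Analysis in Adversarial Order

### C.1 The proof of Lemma 3.1

At $T=n$ we have $\min_f\{L(f)+P(f)\}=(n-\Phi_P(y))/2$. On uniformly random labels, every learner makes $n/2$ expected mistakes. Averaging (1) gives $C\ge\mathcal R(P)$.

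For the upper bound, let $\phi_t$ be the mean of $\Phi$ when the first $t$ labels are fixed and the others are random. Then $\phi_t-\phi_{t-1}=y_tq_t$, where $q_t\in[-1,1]$ is the mean of $\frac12[\Phi(z^{v_t\to1})-\Phi(z^{v_t\to-1})]$ over random completions $z$. One completion and two minimum cuts give a prediction with mean $q_t$. So $\mathbb E\operatorname{Err}=\frac12\mathbb E[T-\phi_T]+\mathcal R$. By Jensen's inequality, $\phi_T\ge T-2\min_f\{L(f)+\operatorname{cut}(f)\}$, with equality at $T=n$. ∎

### C.2 The proof of Theorem 5.1

It suffices to prove a ratio of $1+O(\epsilon)$ for small $\epsilon$. If $n<\epsilon^{-4}$, use the learner of Lemma 3.1. Otherwise $\mathcal R\ge\sqrt{n/8}$ gives
$$1/\epsilon=O(\epsilon)\mathcal R.\tag{9}$$
Capping the weights at $n$ leaves $\Phi$ unchanged on $[-1,1]^V$, and so leaves $\mathrm{OPT}$ unchanged. Rounding them down to multiples of $n^{-3}$ changes $\mathrm{OPT}$ by at most $1$. We may thus make the assumptions of Section 4.

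A failure of preprocessing contributes $O(1)$ expected mistakes, which (9) absorbs. We check Theorem 4.1(a) directly and predict arbitrarily if it fails. From now on, condition on successful preprocessing.

**Time.** The distribution $W$ is a Markov chain reweighted by factors on single nodes. Store products of its $2\times2$ transfer matrices in a balanced binary tree. Changing a factor or computing a marginal then costs $O(\log n)$. A round uses $O(N)$ such operations, calls to FlowPush and walks. Initialization uses $2Nn$ calls to FlowPush.

**Reusing the playouts.** Let $Q$ be the set of rounds that execute Step 4. With $z^i$ taken at the start of round $t$, define
$$d_t^i(b)=\tfrac12\big[\Psi_b((z^i)^{v_t\to1})-\Psi_b((z^i)^{v_t\to-1})\big].$$
This is the average of $\partial\Psi_b/\partial z_{v_t}$ over $z_{v_t}\in[-1,1]$, so $|d^i_t(b)|\le1$. Let $\mu_t^i(b)$ be the mean of $b(\omega_t^i)$ given everything that precedes the draws of round $t$, including $v_t$ and $y_t$. Theorem 4.3 gives $|\mu_t^i(b)-d_t^i(b)|\le\epsilon^2$. Put
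$$E_1(b)=\frac1{2N}\sum_i\sum_{t\in Q}y_t\big(\mu_t^i(b)-b(\omega_t^i)\big),\qquad E_2(b)=-\frac1{2N}\sum_i\sum_{t\in Q}\sigma^i_{v_t}d_t^i(b).$$

**Lemma C.1.** *With probability at least $1-2/n$, both $E_1(b)$ and $E_2(b)$ are at most $\epsilon^2|Q|+K(b)$ for every $b$.*

*Proof.* The case $Q=\emptyset$ is trivial. Fix $b$ and $j\ge1$.

For $E_1$, replace $Q$ by a fixed set of $j$ rounds. The sum then consists of $2Nj$ martingale differences, each ranging over an interval of length $1/N$.

For $E_2$, fix the sequence $u_1,\dots,u_j$ of updated nodes, together with their labels. The sum becomes a function of the playouts alone:
$$-\sum_{i\le N}\sum_{s\le j}\sigma^i_{u_s}\,\frac{d_s^i-d_s^{N+i}}{2N}.$$
Here $d_s^i$ and $d_s^{N+i}$ depend only on the coordinates of $\sigma^i$ outside $\{u_1,\dots,u_s\}$. Reveal the coordinates outside the sequence first, and then those at $u_j,u_{j-1},\dots,u_1$. In this order, the sum consists of $Nj$ martingale differences bounded by $1/N$.

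In both cases, Hoeffding's lemma bounds the moment generating function at $\lambda$ by $\exp(\lambda^2j/(2N))$. Take $\lambda=\epsilon^2N\ge1$. The sum exceeds $\epsilon^2j+K(b)$ with probability at most
$$e^{-\epsilon^4Nj/2}\,\pi(b)\le(2n)^{-2j}\pi(b).$$
In each case there are at most $(2n)^j$ choices to fix. A union bound over these choices, over $b$ and over $j$ gives at most $1/n$ per case. It covers whichever set and sequence actually occur, so the adversary may be adaptive. ∎

**The loss of a good expert.** Assume the event of Lemma C.1. Fix any $f$, and take $b$ from Theorem 4.1(b). Rounds outside $Q$ leave $z^i$ unchanged, so
$$\sum_{t\in Q}(y_t-\sigma^i_{v_t})\,d_t^i(b)=\Psi_b(z^i_{\rm end})-\Psi_b(\sigma^i).$$
Average this identity over $i$. The playouts come in opposite pairs. Hence the average of $z^i_{\rm end}$ equals the true label on updated nodes and $0$ elsewhere. By Theorem 4.2(b), the average of $\Psi_b(\sigma^i)$ is $\bar\rho=\frac1N\sum_{i\le N}\rho(\sigma^i)$. Theorem 4.2(a) now gives
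$$\frac1{2N}\sum_i\sum_{t\in Q}y_td_t^i(b)+E_2(b)\ge|Q|-2L(f)-2\operatorname{cut}_c(f)-4\alpha\,d_H(f,b)-\bar\rho.$$
Replacing $d_t^i(b)$ by $b(\omega^i_t)$ in the first sum lowers it by at most $\epsilon^2|Q|+E_1(b)$. Since $\frac1{2N}\sum_iy_tb(\omega_t^i)=1-2l_t(b)$, we obtain
$$\sum_{t\in Q}l_t(b)\le L(f)+\operatorname{cut}_c(f)+\frac{\bar\rho}2+2\alpha\,d_H(f,b)+\frac32\epsilon^2|Q|+K(b).\tag{10}$$

**Aggregation.** Let $h_t=(1-y_tp_t)/2=\mathbb E_{b'\sim W}\,l_t(b')$ and $H=\sum_{t\in Q}h_t$. We follow the analysis of Freund and Schapire (1997). Each update multiplies the unnormalized total weight by at most $1-(1-e^{-\epsilon})h_t$. Comparing the total with the weight of $b$, and using $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$, gives
$$H\le(1+\epsilon)\Big(\sum_{t\in Q}l_t(b)+\frac{K(b)}\epsilon\Big).\tag{11}$$

The error terms in (10) and (11) are bounded as follows.

- Theorem 4.1(b) gives $2\alpha\,d_H(f,b)\le16\epsilon\Lambda(f)$.
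- Theorem 4.1(b), (3) and (9) give $K(b)/\epsilon\le2/\epsilon+20\epsilon\Lambda(f)=O(\epsilon)\Lambda(f)$.
- Every $t\in Q$ has $h_t>\epsilon/2$, so $\frac32\epsilon^2|Q|\le3\epsilon H$.

Using Theorem 4.1(c) and moving the last term to the left, we get
$$H\le(1+O(\epsilon))\Big(\min_f\{L(f)+\operatorname{cut}(f)\}+\frac{\bar\rho}2\Big)+O(\epsilon)\mathcal R.$$

Given $p_t$ and $y_t$, the probability of a mistake is $0$ for $t\notin Q$ and at most $h_t/(1-\epsilon)$ for $t\in Q$. Thus $\mathbb E\operatorname{Err}\le\mathbb EH/(1-\epsilon)$. Since $H\le n$, the failure event of Lemma C.1 contributes $O(1)$. Finally, $\mathbb E\bar\rho/2\le(1+O(\epsilon))\mathcal R$ by Theorem 4.2(b). Altogether $\mathbb E\operatorname{Err}\le(1+O(\epsilon))\,\mathbb E\,\mathrm{OPT}$. ∎

### C.3 The proof of Corollary 5.2

Write $\mathcal R_\mu=\mathcal R(\mu\operatorname{cut})$. Run Theorem 5.1 with weights $\mu w$ for every $\mu$ in a geometric grid of ratio $1+\epsilon$. The grid starts at $1/(1+w(E))$ and ends at its first value above $n$, so it has $O(\epsilon^{-1}\log n)$ points. Combine these learners by exponential weights. As in (11), this costs a factor $1+\epsilon$ and the stated additive term.

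The function $\mathcal R_\mu$ is nonincreasing in $\mu$ and constant for $\mu\ge n$. Hence every $\mu\ge0$ has a grid point $\mu'$ with
$$\mu'\operatorname{cut}(f)+\mathcal R_{\mu'}\le(1+\epsilon)\mu\operatorname{cut}(f)+\mathcal R_\mu+1.$$

Now fix $f$ and let $\lambda=\operatorname{cut}(f)$. There are finitely many cut values, so concavity gives $\mu\ge0$ with $g(\lambda')\le g(\lambda)+\mu(\lambda'-\lambda)$ at every cut value $\lambda'$. The assumed learner then satisfies (1) with $P=\mu\operatorname{cut}$ and $C=g(\lambda)-\mu\lambda$. Lemma 3.1 yields $\mu\lambda+\mathcal R_\mu\le g(\lambda)$. Rescaling $\epsilon$ finishes the proof. ∎

## D Regret in Random Order: The Proof of Theorem 5.5

Write $\phi=\Phi_{(1+\epsilon)P}$, and first assume exact maximizers. The function $\kappa$ is nonincreasing, with $\int_0^1\kappa=1$ and $\kappa\le1+1/\nu$. Therefore $a$ is nonincreasing and Lipschitz on $[0,1]$, and
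$$a(0)\le\frac{\nu+1}{\nu-1}\le1+\epsilon,\qquad a(1)=\frac1p,\qquad \big(p\,s\,a(s)\big)'=\kappa(s).$$

**The expected gain.** Let $\zeta(s)$ have independent coordinates. Coordinate $v$ is uniform on $[-1,1]$ with probability $1/\nu$, equals $y_v$ with probability $ps$, and is a random sign otherwise. Define
$$q_v(s)=\frac{\mathbb E\big[\phi(a(s)\zeta(s)^{v\to1})-\phi(a(s)\zeta(s)^{v\to-1})\big]}{2a(s)},\qquad G(s)=\sum_vy_vq_v(s).$$

Since the order is uniformly random, the time stamps of the nodes are independent and uniform. Fix $U$ and a checkpoint $s$. Node $v$ uses this checkpoint with probability $\min\{se^{1/\nu},1\}-s$. Given this event and its fold $i$, the entry $\zeta^i_v$ is uniform on $[-1,1]$. The other entries are independent of it and are distributed as in $\zeta(s)$.

The prediction $f^i_v$ is a subgradient of the convex function $u\mapsto\phi(a(s)(\zeta^i)^{v\to u})/a(s)$. Integrating over $u\in[-1,1]$ shows that its conditional mean is $q_v(s)$.

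Over the choice of $U$, the checkpoints have intensity $\nu\,ds/s$ on $[1/n,1]$. Since $|G|\le n$ and $\kappa\le2$,
$$n-2\,\mathbb E\operatorname{Err}=\int_{1/n}^1\kappa G\ge\int_0^1\kappa G-2.\tag{12}$$

**Interpolation.** Let $I(a,s)=\mathbb E\,\phi(a\zeta(s))$. This is a polynomial in $s$ whose coefficients are Lipschitz in $a$. Differentiating the product measure gives
$$\partial_sI(a(s),s)=p\,a(s)\,G(s),\tag{13}$$
where $\partial_s$ acts on the second argument only.

Let $f$ be a maximizer at $a(s)\zeta(s)$, and condition on all coordinates except $v$. As a subgradient, $f_v$ is nondecreasing in $\zeta_v$. The uniform part of the law of $\zeta_v$ therefore contributes a nonnegative amount to $\mathbb E[\zeta_vf_v]$. Moreover, $f_v$ is at least the secant slope over $[-1,1]$ when $\zeta_v=1$, and at most that slope when $\zeta_v=-1$. The masses at $1$ and $-1$ differ by $psy_v$. Hence $\mathbb E[\zeta_vf_v]\ge ps\,y_vq_v(s)$.

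For $a'\ge a(s)$, using the same $f$ as a candidate at $a'\zeta(s)$ gives
$$I(a',s)\ge I(a(s),s)+(a'-a(s))\,ps\,G(s).\tag{14}$$
Put $\psi(s)=I(a(s),s)$, which is Lipschitz. Because $a$ is nonincreasing, (13) and (14) bound its left derivative. Almost everywhere,
$$\psi'(s)\le p\,a(s)G(s)+a'(s)\,ps\,G(s)=\kappa(s)G(s).$$

The vector $a(1)\zeta(1)$ has mean $y$, so $\psi(1)\ge\phi(y)$ by Jensen's inequality. The coordinates of $a(0)\zeta(0)$ are independent, centered and bounded by $1+\epsilon$. Convexity in each coordinate gives
$$\psi(0)\le\mathbb E\,\phi((1+\epsilon)\sigma)=2(1+\epsilon)\mathcal R(P).$$
Substituting $\int_0^1\kappa G\ge\psi(1)-\psi(0)$ into (12) yields
$$\mathbb E\operatorname{Err}\le\min_f\{L(f)+(1+\epsilon)P(f)\}+(1+\epsilon)\mathcal R(P)+1.$$

**Computation.** There are at most $\nu\ln n+1$ checkpoints, with $\nu$ calls at each. Maximizers with additive error $n^{-2}$ suffice. To see this, let $\varphi(u)=\phi(a\zeta^{v\to u})/a$, where $a\ge1$. An approximate maximizer at $u$ satisfies
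$$\varphi(u\pm1/n)\ge\varphi(u)-n^{-2}\pm f_v/n.$$
Average both inequalities over $u\in[-1,1]$. Since $\varphi$ is $1$-Lipschitz, each mean prediction changes by at most $2/n$. This adds at most one expected mistake.

For $P=\operatorname{cut}$, we may therefore cap the weights at $n$ and round all data to inverse polynomial precision. Each call is then a minimum $s$–$t$ cut with polynomially bounded integer capacities. It takes $(m+n)^{1+o(1)}$ time with high probability (Chen et al., 2022). ∎
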